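# ON THE PRICE OF DYADIC FAIRNESS: THREE REGIMES OF INNER-PRODUCT LINK PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dyadic fairness asks that link scores have the same distribution within and across sensitive groups. Fair vertex representations guarantee it, but imposing it directly is expected to cost less utility. In this work, we determine when this expectation is correct for the inner-product decoder, on every graph and for any number of groups. For exact fairness, the optimal squared loss equals that of fair representations if the groups are balanced, and that of an unrestricted fair pairwise predictor if they are not. Behind this discontinuity lie two phase transitions. Let $\varepsilon$ be the fairness tolerance, $\tau$ the group imbalance, and $\ell=\log(1/(\varepsilon+\tau))$. In any sufficiently large fixed dimension, the optimal loss has three plateaus as a function of the embedding norm, separated at norms of order $\sqrt\ell$ and $\ell$. We identify all three values. The middle one belongs to predictors in which each vertex sees the other only through a fair representation. We also prove that every approximately fair score from unit-ball embeddings is within $O(1/\sqrt\ell)$ of a score computed from fair representations, in any dimension, and that this rate is optimal.

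## 1 INTRODUCTION

Link prediction decides which people, articles and opportunities are introduced to each other. A predictor trained on a segregated network can reproduce the segregation in its recommendations. To address this, Li et al. (2021) formulated dyadic fairness, under which the score of a pair carries no information on whether its two vertices share a sensitive attribute.

There are two routes to this goal. One removes the sensitive attribute from the vertex representations (Bose & Hamilton, 2019). The other constrains only the scores, as FairAdj (Li et al., 2021) does by reweighting edges. Li et al. proved that close group means of the representations give close mean scores, and observed experimentally that the second route has the better fairness-utility tradeoff. This leaves two basic questions. What is the best utility of a dyadically fair predictor? When does it exceed the utility of fair representations?

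Motivated by these questions, we study the decoder used in that work, the inner product of two embeddings. Dyadic fairness restricts the law of a single scalar, so it looks much weaker than independence of a whole embedding from the attribute. We find that the difference is governed by the embedding norm $Q$ and by one number $\ell$, which combines the fairness tolerance with the imbalance of the groups.

For $1\ll Q\ll\sqrt\ell$, dyadic fairness costs as much as fair representations. For $Q\gg\ell$, the inner product does as well as any fair function of the pair. For $\sqrt\ell\ll Q\ll\ell$, the optimum is that of *one-sided* predictors, in which a vertex may use its own attribute but cannot see the attribute of its partner. We prove matching upper and lower bounds in all three regimes (Theorem 4.2), and give a graph on which the three values differ. We also determine the exactly fair optimum for all group proportions (Theorem 4.1), and prove a sharp, dimension-free converse to the sufficiency of fair representations (Theorem 4.3).

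## 2 RELATED WORK

In this section we review the closest work on fairness and graph embedding, and name the sources of our tools.

**Fair Machine Learning.** Zhao & Gordon (2019) bound the utility lost by fair representations. For squared loss, the optimal predictor under demographic parity is given by a Wasserstein barycenter (Chzhen et al., 2020; Le Gouic et al., 2020). Applied to pairs, this gives our lowest benchmark. It does not say what embeddings can achieve, since one vector has to serve every pair containing its vertex.

**Graph Representation Learning.** Inner-product decoders are standard in graph autoencoders (Kipf & Welling, 2016). Positive definiteness is known to limit what they can fit (Okuno et al., 2019; Davison & Austern, 2023). We study how it interacts with a fairness constraint.

**Fair Link Prediction.** Dyadic criteria appear in Masrour et al. (2020), Li et al. (2021) and Laclau et al. (2021). Kose & Shen (2024) and Kariotakis & Konar (2026) extend the sufficient condition of Li et al. to several groups and to sigmoid outputs. The closest converse is due to Yang et al. (2022): for two balanced groups, parity of the *joint law of both embeddings* is equivalent to fair representations. That hypothesis is fairness for all decoders at once, whereas ours concerns one score. Mattos et al. (2026) and Marey et al. (2026) show that dyadic metrics can conceal disparities. None of these works determines the optimal utility.

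**Moments and Two-Sample Problems.** Maa et al. (1996) characterize equality of distributions through interpoint distances, and Betken et al. (2025) give dimension-dependent stability bounds. The equivalence in Theorem 4.1(a) is an inner-product analogue, based on the mean-embedding identity of kernel tests (Gretton et al., 2012). We also borrow the Gaussian second-moment calculation (Ingster & Suslina, 2003), the passage from moments to transport distance (Kong & Valiant, 2017), and the construction of moment-matching measures by duality (Lepski et al., 1999).

## 3 PRELIMINARIES

Consider $N$ vertices partitioned into nonempty sensitive groups $S_1,\dots,S_K$, with $K\ge2$. A symmetric matrix $A\in[0,1]^{N\times N}$ holds the links or their probabilities. A random vertex $v$ is drawn by choosing its group $S=i$ with probability $\pi_i>0$, and then a uniform member of $S_i$. Taking $\pi_i=|S_i|/N$ gives the uniform sampling of Li et al. We call $\pi_i=1/K$ *balanced*. Put
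$$\rho=\sum_i\pi_i^2,\qquad w_i=\pi_i^2/\rho,\qquad \tau=\sum_i(w_i-\pi_i)_+ .$$
The *imbalance* $\tau\in[0,1)$ vanishes exactly when $\pi$ is balanced.

We allow randomized encoders. An instance is $x=(v,\omega)$, where $\omega$ is a private random seed, and primes denote an independent copy. A *score* is a symmetric measurable real function $g(x,x')$. With $\sigma$ the sigmoid, its loss is
$$\mathcal L(g)=\mathbb E\,\big(A_{vv'}-\sigma(g(x,x'))\big)^2 .$$
An *embedding* is a bounded measurable map $z(x)\in\mathbb R^d$, with score $\langle z,z'\rangle$. This covers $z^\top\Sigma z'$ for positive-definite $\Sigma$ after a change of coordinates. Quantities defined for scores apply to embeddings through their scores.

**Definition 3.1.** The dyadic gap of a score is
$$\Delta(g)=\sup_t\big|\Pr(g\le t\mid S=S')-\Pr(g\le t\mid S\ne S')\big| .$$

The condition $\Delta(g)=0$ is Definition 3.1 of Li et al. We also use the signed measure
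$$H_g=\operatorname{law}(g\mid S=S')-\operatorname{law}(g)$$
and its total variation norm $\|H_g\|=|H_g|(\mathbb R)$. Since $H_g$ is $1-\rho$ times the difference of the intra and inter laws,
$$\sup_t|H_g((-\infty,t])|\le\Delta(g)\le\|H_g\|/(1-\rho).\tag{1}$$

**Definition 3.2.** A *fair representation* is a map $r(x)$ into a Euclidean space that is independent of $S$. A score is *one-sided* if
$$g(x,x')=f(x,r')+f(x',r)$$
for a bounded $f$ and a finite-valued fair representation $r$. Our three benchmarks are
$$\begin{aligned}
\mathcal L_{\rm node}&=\inf\{\mathcal L(h(r,r')):\ r\text{ a fair representation},\ h\text{ any symmetric decoder}\},\\
\mathcal L_{\rm side}&=\lim_{\eta\downarrow0}\ \inf\{\mathcal L(g):\ g\text{ one-sided},\ \|H_g\|\le\eta\},\\
\mathcal L_{\rm pair}&=\inf\{\mathcal L(g):\ \Delta(g)=0\}.
\end{aligned}$$

None of the benchmarks refers to an inner product, a norm bound or a dimension bound. The last one is given by the known barycenter formula.

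**Proposition 3.1.** Let $W$ be the 2-Wasserstein distance between the laws of $A_{vv'}$ on intra and inter pairs. Every score satisfies $\mathcal L(g)\ge\rho(1-\rho)\big(W-\sqrt{\Delta(g)}\big)_+^2$, and
$$\rho(1-\rho)W^2=\mathcal L_{\rm pair}\le\mathcal L_{\rm side}\le\mathcal L_{\rm node}.$$

## 4 HOW DYADIC FAIRNESS LIMITS UTILITY

In this section, we study the optimal loss
$$\mathcal L^*(d,Q,\varepsilon)=\inf\{\mathcal L(z):\ z\in\mathbb R^d,\ \|z\|_2\le Q,\ \Delta(z)\le\varepsilon\}.$$
We first show that the law of the score controls every moment of the embedding. We then treat exact fairness, the three regimes, and stability. All proofs are in Appendix A. Throughout, $\ell=\log(1/(\varepsilon+\tau))$.

**Proposition 4.1.** If $\|z\|_2\le Q$ and $\Delta(z)\le\varepsilon$, then for every $j\ge1$,
$$\sum_i\pi_i\,\big\|\mathbb E[z^{\otimes j}\mid S=i]-\mathbb E[z^{\otimes j}]\big\|_2^2\le(2\varepsilon+\tau)\,Q^{2j}.\tag{2}$$

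**Theorem 4.1 (exact fairness).** For every graph, the following hold.

(a) If $\pi$ is balanced, an embedding is dyadically fair if and only if it is a fair representation, and $\inf_{d,Q}\mathcal L^*(d,Q,0)=\mathcal L_{\rm node}$.

(b) If $\pi$ is not balanced, $\inf_{d,Q}\mathcal L^*(d,Q,0)=\mathcal L_{\rm pair}$.

**Remark 1.** An arbitrarily small imbalance moves the optimum from the highest benchmark to the lowest. This is possible because Theorem 4.1 does not limit the norm. Our main theorem resolves the jump.

**Theorem 4.2 (three regimes).** Fix a graph, its groups and an accuracy $\gamma>0$, and evaluate the benchmarks at balanced $\pi$. There are constants $C\ge1$ and $c>0$, and a constant $c_d>0$ for each $d$, with the following property. Let $d\ge C$, let $\min_i\pi_i\ge1/(2K)$, and let $\varepsilon\ge0$ be such that $C\le\ell<\infty$. Then, up to an additive error of at most $\gamma$,
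$$\mathcal L^*(d,Q,\varepsilon)=\begin{cases}\mathcal L_{\rm node}&\text{if }\ C\le Q\le c\sqrt\ell,\\[2pt] \mathcal L_{\rm side}&\text{if }\ C\sqrt\ell\le Q\le c_d\,\ell,\\[2pt] \mathcal L_{\rm pair}&\text{if }\ Q\ge C\ell.\end{cases}\tag{3}$$

**Remark 2.** The two thresholds have a common origin. In fixed dimension, Eq. (2) forces $z=\hat z+u$, where $\hat z$ is a fair representation and $u$ has mean length $O(Q/\ell)$. The score splits as
$$\langle z,z'\rangle=\langle\hat z,\hat z'\rangle+\underbrace{\langle u,\hat z'\rangle+\langle\hat z,u'\rangle}_{O(Q^2/\ell)}+\underbrace{\langle u,u'\rangle}_{O(Q^2/\ell^2)}.\tag{4}$$
The one-sided terms can first matter at $Q\asymp\sqrt\ell$, and the interaction of the two attributes at $Q\asymp\ell$. The harder half of the theorem is that each kind of term can be used in full as soon as it can matter, although the gap must be exponentially small in $\ell$, or zero.

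The constants in Theorem 4.2 depend on the graph. The next result is uniform over graphs, dimensions and numbers of groups.

**Theorem 4.3 (sharp stability).** Let $0<\varepsilon+\tau\le1/2$.

(a) If $z\in\mathbb R^d$, $\|z\|_2\le Q$ and $\Delta(z)\le\varepsilon$, there is a fair representation $\hat z\in\mathbb R^d$ with $\|\hat z\|_2\le Q$ and
$$\big\|\langle z,z'\rangle-\langle\hat z,\hat z'\rangle\big\|_{L^2}\le 6Q^2/\sqrt\ell .$$

(b) Let $K=2$ and $\pi_1\in[1/4,3/4]$. There are a vertex set and an embedding with $\|z\|_2\le Q$ and $\Delta(z)\le\varepsilon$ such that
$$\big\|\langle z,z'\rangle-h(r,r')\big\|_{L^2}\ge c_0Q^2/\sqrt\ell$$
for every fair representation $r$ and every decoder $h$. Here $c_0>0$ is absolute.

The loss of a pair is $\tfrac12$-Lipschitz in its score, which gives the following.

**Corollary 4.1.** Under the hypotheses of Theorem 4.3(a), $\mathcal L(z)\ge\mathcal L_{\rm node}-3Q^2/\sqrt\ell$.

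The lower bounds on the loss hold for every encoder, hence for every GNN and every reweighting of its edges. We note three limits of scope. (1) The encoders attaining the upper bounds are randomized and may read $A$ and $S$. We do not claim that a particular GNN learns them. (2) The results concern distributional fairness over independent pairs, not equality of mean scores, and the constants are not meant to be informative at tolerances such as $10^{-2}$. (3) We do not know whether $c_d$ can be chosen independently of $d$. The other constants in Eq. (3) are independent of $d$.

## 5 CONSTRUCTING OPTIMAL FAIR EMBEDDINGS

The upper bounds require turning an accurate, roughly fair embedding into one whose gap is exponentially small or zero. We do so by changing few vectors. In a *$\theta$-modification*, each instance tosses an independent coin. With probability $\theta$, it replaces its vector by a draw from a distribution that depends only on its group. Retained vectors are padded with zeros if the dimension grows. This changes $\mathcal L$ by at most $2\theta$ and $\|H\|$ by at most $8\theta$.

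Below, $C_K$ denotes constants depending only on $K$.

**Lemma 5.1 (realization).** For every $\eta>0$, some embedding is a fair representation and has loss at most $\mathcal L_{\rm node}+\eta$. Some embedding has $\|H\|\le\eta$ and loss at most $\mathcal L_{\rm pair}+\eta$.

**Lemma 5.2 (moment matching).** Let $z=y+u$, where $y$ and $u$ are bounded and $y$ is a fair representation. For $n\ge1$ and $0<\eta\le1$, there is a $\theta$-modification with $\theta\le K\eta$, in the same dimension, whose groups have equal moments up to degree $n$. Its norm is at most
$$\sup\|y\|_2+(2n/\eta)\sup\|u\|_2 .$$

Equal moments make the Fourier transform of $H$ small at low frequencies only. The next step removes the high frequencies. It adds two small populations whose scores with each other cancel $H$, while noise erases the disparity within each population.

**Lemma 5.3 (cancellation).** Let $\min_i\pi_i\ge1/(2K)$, and let $\eta>0$ be sufficiently small in terms of $K$. Suppose that $z\in\mathbb R^d$, $\|z\|_2\le Q$, $\|H_z\|\le\eta$, and the groups have equal moments up to degree $n$. There is a $\theta$-modification $\tilde z\in\mathbb R^{d+8}$ with $\theta\le C_K\sqrt\eta$, $\|\tilde z\|_2\le3Q$ and
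$$\|H_{\tilde z}\|\le C_K\,\eta\,\tau^2+C'e^{-c'n},$$
where $C',c'>0$ depend only on $K$ and $\eta$.

**Lemma 5.4 (exact repair).** Let $z\in\mathbb R^d$ and $\|z\|_2\le Q$. If $\tau>0$ and $\theta:=3\sqrt{\|H_z\|}/\tau\le1$, some $\theta$-modification in $\mathbb R^{d+2}$ has norm at most $Q$ and is exactly dyadically fair.

---
**Algorithm 1:** Construction for the second and third regimes

1. Choose a small $\eta$ and a degree $n$ proportional to $\ell$.
2. Start from an accurate embedding $y+u$ with $y$ a fair representation and $\|H\|=O(\eta)$. In the second regime, $\|y\|_2=O(\sqrt n)$ and $\|u\|_2=O(1/\sqrt n)$. In the third, $y=0$ and $\|u\|_2=O(1)$.
3. Match the moments up to degree $n$ (Lemma 5.2).
4. Cancel the remaining disparity (Lemma 5.3).
5. If $\tau>\varepsilon$, make the score exactly fair (Lemma 5.4).

---

## 6 A GRAPH WITH THREE DISTINCT REGIMES

We show that neither transition can be removed from Theorem 4.2. Take the 16 vertices $v=(s,c,a,b)\in\{\pm1\}^4$, with sensitive attribute $s$ and balanced $\pi$. Let $A=\sigma(g^*)$, where
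$$g^*(v,v')=ss'\Big(\frac{c+c'}2+\frac{\phi}{10}\Big),\qquad \phi=\begin{cases}a&\text{if }a=a',\\ bb'&\text{otherwise.}\end{cases}\tag{5}$$
Community $c=1$ is homophilic and community $c=-1$ is heterophilic. The term $\phi$ adds a weaker interaction.

**Proposition 6.1.** For this graph, $0=\mathcal L_{\rm pair}<\mathcal L_{\rm side}<\mathcal L_{\rm node}$.

Here the true link probabilities are themselves dyadically fair. Still, by Theorem 4.1(a), exactly fair inner-product predictors stay a fixed distance from them, whatever their dimension and norm.

## 7 CONCLUSION

We determined the price of dyadic fairness for inner-product link prediction. The optimal loss passes through the values of fair representations, one-sided predictors and unrestricted fair predictors, with transitions at norms of order $\sqrt\ell$ and $\ell$. Any substantial gain over fair representations must therefore come from a loose tolerance, unequal groups or large embeddings.

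## REFERENCES

A. Betken, A. Marjanovic, and K. Proksch. Extending characterizations of multivariate laws via distance distributions. arXiv:2511.04870, 2025.

A. Bose and W. Hamilton. Compositional fairness constraints for graph embeddings. *ICML*, 2019.

E. Chzhen, C. Denis, M. Hebiri, L. Oneto, and M. Pontil. Fair regression with Wasserstein barycenters. *NeurIPS*, 2020.

A. Davison and M. Austern. Asymptotics of network embeddings learned via subsampling. *JMLR*, 2023.

R. DeVore and G. Lorentz. *Constructive Approximation*. Springer, 1993.

A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 2012.

Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

E. Kariotakis and A. Konar. FairProp: Fair node representation learning via differentiable propagation layers. arXiv:2610.06484, 2026.

T. Kipf and M. Welling. Variational graph auto-encoders. arXiv:1611.07308, 2016.

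W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 2017.

O. D. Kose and Y. Shen. FairWire: Fair graph generation. *NeurIPS*, 2024.

C. Laclau, I. Redko, M. Choudhary, and C. Largeron. All of the fairness for edge prediction with optimal transport. *AISTATS*, 2021.

T. Le Gouic, J.-M. Loubes, and P. Rigollet. Projection to fairness in statistical learning. arXiv:2005.11720, 2020.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

P. Li, Y. Wang, H. Zhao, P. Hong, and H. Liu. On dyadic fairness: Exploring and mitigating bias in graph connections. *ICLR*, 2021.

J.-F. Maa, D. Pearl, and R. Bartoszyński. Reducing multidimensional two-sample data to one-dimensional interpoint comparisons. *Annals of Statistics*, 1996.

L. Marey, T. Viard, and C. Laclau. $k$-hop fairness: Addressing disparities in graph link prediction beyond first-order neighborhoods. arXiv:2603.03867, 2026.

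F. Masrour, T. Wilson, H. Yan, P.-N. Tan, and A. Esfahanian. Bursting the filter bubble: Fairness-aware network link prediction. *AAAI*, 2020.

J. Mattos, D. H. Lina, and A. Silva. Breaking the dyadic barrier: Rethinking fairness in link prediction beyond demographic parity. *AAAI*, 2026.

A. Okuno, G. Kim, and H. Shimodaira. Graph embedding with shifted inner product similarity and its improved approximation capability. *AISTATS*, 2019.

M. Yang, J. Sheng, W. Liu, B. Jin, X. Wang, and X. Wang. Obtaining dyadic fairness by optimal transport. arXiv:2202.04520, 2022.

H. Zhao and G. Gordon. Inherent tradeoffs in learning fair representations. *NeurIPS*, 2019.

## A PROOF

We write $P_i$ for the law of $z$ in group $i$, and $\bar P=\sum_i\pi_iP_i$. Constructions may add fresh randomness to the seed. We use two classical facts (DeVore & Lorentz, 1993).

- *Bernstein's inequality.* A polynomial $p$ of degree at most $n$ satisfies $|p'(s)|\le n(R^2-s^2)^{-1/2}\max_{[-R,R]}|p|$ for $|s|<R$.
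- *Jackson's theorem.* An $L$-Lipschitz function on $[-1,1]$ is uniformly within $O(L/D)$ of a polynomial of degree at most $D$.

Let $\mu\odot\nu$ be the image of $\mu\otimes\nu$ under the inner product. A *family* is a tuple $\mu=(\mu_1,\dots,\mu_K)$ of nonnegative measures of equal mass. Define
$$H[\mu]=\sum_{i,j}\Gamma_{ij}\,\mu_i\odot\mu_j,\qquad\Gamma_{ij}=w_i\mathbf 1_{i=j}-\pi_i\pi_j .$$
Then $H_z=H[P]$. The matrix $\Gamma$ is symmetric with row sums $w_i-\pi_i$. Its entries sum to zero, and $\sum|\Gamma_{ij}|\le2$.

Consequently, **$H[\cdot]$ is additive over families in mutually orthogonal subspaces**, because each cross term is a multiple of $\sum_{i,j}\Gamma_{ij}\delta_0=0$. In particular, equal mass added at the origin contributes nothing.

### A.1 Propositions 3.1 and 4.1

*Proof of Proposition 3.1.* Let $e_1,e_2$ be the root mean squared errors on intra and inter pairs. The two laws of $\sigma(g)$ lie on $[0,1]$, so their Wasserstein distances satisfy $W_2^2\le W_1\le\Delta(g)$. The triangle inequality gives $e_1+e_2\ge W-\sqrt{\Delta(g)}$. The lower bound follows from $\rho e_1^2+(1-\rho)e_2^2\ge\rho(1-\rho)(e_1+e_2)^2$.

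Conversely, let $(\alpha,\beta)$ be an optimal coupling of the intra and inter laws of $A_{vv'}$. On an intra pair, set $\alpha=A_{vv'}$ and sample $\beta$ conditionally. On an inter pair, do the reverse. Sample by inverting the distribution function at $(\omega+\omega')\bmod1$, with $\omega,\omega'$ uniform on $[0,1]$. The prediction $\rho\alpha+(1-\rho)\beta$ is symmetric and exactly fair, and has loss $\rho(1-\rho)W^2$. Clipping it slightly into $(0,1)$ and taking logits proves the formula for $\mathcal L_{\rm pair}$. The lower bound and Eq. (1) then give $\mathcal L_{\rm pair}\le\mathcal L_{\rm side}$.

Finally, by martingale convergence, $\sigma(h(r,r'))$ is the $L^2$ limit of its conditional expectations given finer and finer finite quantizations of $r$ and $r'$. Quantization preserves fairness, so finite-valued $r$ suffice in $\mathcal L_{\rm node}$. Such scores are one-sided, with $f=h/2$, and have $H=0$. Hence $\mathcal L_{\rm side}\le\mathcal L_{\rm node}$. ∎

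*Proof of Proposition 4.1.* Let $p_i=\mathbb E[z^{\otimes j}\mid S=i]$ and $\bar p=\sum_i\pi_ip_i$. Since $\langle z,z'\rangle^j=\langle z^{\otimes j},z'^{\otimes j}\rangle$,
$$\sum_iw_i\|p_i\|_2^2-\|\bar p\|_2^2=\int s^j\,dH_z(s)\le2\varepsilon Q^{2j}.$$
The inequality is integration by parts on $[-Q^2,Q^2]$, using Eq. (1). As $\|p_i\|_2\le Q^j$, replacing $w_i$ by $\pi_i$ raises the left side by at most $\tau Q^{2j}$. The result is the left side of Eq. (2). ∎

### A.2 The constructions

*Proof of Lemma 5.1.* Consider a score $B(t,t')$, where $t(x)$ is finite-valued and $B$ is a symmetric matrix. Draw a fresh label $j$ uniformly from $\{1,\dots,m\}$. The matrix $B\otimes\mathbf 1\mathbf 1^\top+m\|B\|_{\rm op}I$, indexed by pairs $(t,j)$, is positive semidefinite. Its Gram vectors define an embedding whose score is $B(t,t')$ unless $j=j'$. That event has probability $1/m$ and is independent of the groups.

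For the first claim, take $t$ to be a finite-valued fair representation that is nearly optimal for $\mathcal L_{\rm node}$. The embedding is a function of $(t,j)$ and so is fair.

For the second, take the score constructed in Proposition 3.1. It depends on $v,v'$ and on which of finitely many intervals contains $(\omega+\omega')\bmod1$. Rounding the seeds to a fine grid changes it with arbitrarily small probability. Let $t$ consist of $v$ and the rounded seed, and let $m$ be large. ∎

*Proof of Lemma 5.2.* Put $R=2n/\eta\ge2$. Bernstein's inequality gives $|p(1)-p(0)|\le\eta\max_{[-R,R]}|p|$ when $\deg p\le n$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\lambda$ on $[-R,R]$ with
$$\|\lambda\|\le\eta,\qquad\int p\,d\lambda=p(1)-p(0)\quad(\deg p\le n).$$
Set $\Lambda_i=\int\operatorname{law}(y+su\mid S=i)\,d\lambda(s)$. It has zero mass and norm at most $\eta$. For a polynomial $F$ of degree at most $n$, applying the identity to $p(s)=F(y+su)$ gives
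$$\int F\,d(P_i-\Lambda_i)=\mathbb E[F(y)\mid S=i],$$
which does not depend on $i$. Let $M=\sum_i\Lambda_i^+$, of mass $m\le K\eta$. Since $M-\Lambda_i\ge0$, the laws $(P_i+M-\Lambda_i)/(1+m)$ define the required modification. ∎

*Proof of Lemma 5.3.* Rescale so that $Q=1$. In this proof, *bounded* means bounded in terms of $K$ and $\eta$, and *negligible* means at most $C'e^{-c'n}$ with constants depending only on $K$ and $\eta$. Write $\hat\mu(t)=\int e^{its}d\mu(s)$. Call a signed measure $\mu$ *high-pass* if its support and norm are bounded and $\sup_{|t|\le cn}|\hat\mu(t)|$ is negligible for some $c=c(K,\eta)>0$.

The moments of $H_z$ vanish up to degree $n$, so $|\hat H_z(t)|\le2|t|^{n+1}/(n+1)!$. Thus $H_z$ is high-pass with $c=1/6$.

**Step 1: smoothing erases a high-pass measure.** Let $\mu$ be high-pass with constant $c$. Let $\kappa$ have bounded $L^1$ norm, and suppose that
$$\int_{|s|>1}|\kappa|\quad\text{and}\quad\int_{|t|>cn}|\hat\kappa|^2\quad\text{are negligible.}\tag{6}$$
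By Plancherel's identity, the $L^2$ norm of $\mu*\kappa$ is negligible. By Cauchy–Schwarz, so is its $L^1$ norm within distance 1 of the support of $\mu$. Its $L^1$ norm elsewhere is at most $\|\mu\|\int_{|s|>1}|\kappa|$. Hence $\|\mu*\kappa\|$ is negligible.

Let $\zeta$ be $\mathcal N(1,1/n)$ conditioned on $[1/2,3/2]$. Given $\zeta'$, the law of $\zeta\zeta'$ is at negligible distance from a Gaussian with variance in $[1/(4n),9/(4n)]$. After centering, these Gaussians satisfy Eq. (6) uniformly. Therefore
$$\|\mu*\operatorname{law}(\zeta\zeta')\|\ \text{ is negligible for every high-pass }\mu.\tag{7}$$

**Step 2: a high-pass approximate identity.** Let $G$ be high-pass with constant $c$, and put $T=cn/4$. Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-2,2]$ and vanishes outside $[-3,3]$. Define
$$\hat V(t)=\chi(t/T),\qquad\kappa(s)=V(s)e^{-ns^2/2}.$$
The $L^1$ norm of $V$ is an absolute constant. For $Z$ standard normal, $\hat\kappa(t)=\mathbb E\,\chi((t+\sqrt nZ)/T)$. Hence
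$$|1-\hat\kappa(t)|\le2e^{-T^2/(2n)}\ \ (|t|\le T),\qquad|\hat\kappa(t)|\le2e^{-t^2/(32n)}\ \ (|t|\ge4T).$$
So $\kappa$ satisfies Eq. (6). Define the measure
$$a_0=\Big(\int_{-1}^1\kappa\Big)\delta_0-\kappa\mathbf 1_{[-1,1]} .$$
It has zero mass, is supported in $[-1,1]$, and has norm at most an absolute constant. It differs negligibly from $\delta_0-\kappa$. Thus $a_0$ is high-pass, and $\|a_0*G-G\|$ is negligible by Step 1.

**Step 3: a cancelling family.** Suppose also that $G$ has zero mass, support in $[-2,2]$ and norm at most $C_K\eta$. Put
$$\alpha=\Gamma_{11}=\pi_1^2(1-\rho)/\rho,\qquad\beta=w_1-\pi_1 .$$
Since $1-\rho\ge1/(2K)$, we have $\alpha\ge(2K)^{-3}$. Also $|\beta|\le\tau$. Define
$$a=\sqrt\eta\,a_0,\qquad b=-G/(2\alpha\sqrt\eta).$$
We form a family in $\mathbb R^4$ from two parts, with $\zeta$ independent of $s$ in each.

- Part I consists of vectors $(s,1,\zeta,0)$. Here $s$ follows $a^+$ in group 1 and $a^-$ in the other groups.
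- Part II consists of vectors $(1,s,0,\zeta)$. Here $s$ follows $b^+$ in group 1 and $b^-$ in the other groups.

Since $a$ and $b$ have zero mass, all groups receive the same mass, which is at most $C_K\sqrt\eta$. All vectors have norm at most 3.

Within Part I, the score is $ss'+1+\zeta\zeta'$, and group $i$ uses the measure $a^-+\mathbf 1_{i=1}a$. The contribution to $H[\cdot]$ is therefore
$$(\alpha\,a\odot a+2\beta\,a\odot a^-)*\delta_1*\operatorname{law}(\zeta\zeta').$$
The first factor is high-pass, because the Fourier transform of $a\odot\nu$ at $t$ is $\int\hat a(ts)\,d\nu(s)$. By Eq. (7), this contribution is negligible. The same holds within Part II.

Between the parts, the score is exactly $s+s'$, and the contribution is
$$2\alpha\,a*b+G^\sharp,\qquad G^\sharp:=2\beta\,(a*b^-+a^-*b).$$
Here $2\alpha\,a*b=-a_0*G$. So the family has $H[\cdot]=-G+G^\sharp$ up to a negligible error. The measure $G^\sharp$ is high-pass, has zero mass, and satisfies $\|G^\sharp\|\le C_K\tau\|G\|$. Its support lies within distance 1 of that of $G$.

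**Step 4: two rounds.** Take $\theta=C_K\sqrt\eta$, with $C_K$ large enough to cover the mass bounds for two such families. Apply Step 3 to $G_0=(1-\theta)^2H_z$, which is supported in $[-1,1]$, and then to $G_1=G_0^\sharp$. Place $(1-\theta)P$ and the two families in orthogonal subspaces, and put the unused mass at the origin. Up to a negligible error, the new measure $H$ is
$$G_0+(-G_0+G_1)+(-G_1+G_1^\sharp)=G_1^\sharp,$$
whose norm is at most $C_K\tau^2\eta$. ∎

*Proof of Lemma 5.4.* Rescale so that $Q=1$, and assume $t:=\sqrt{\|H_z\|}>0$. Let $e_1,e_2$ be new orthonormal directions. Set $p_i=t\delta_{e_1}$ if $w_i>\pi_i$, and $p_i=t\delta_{e_2}$ otherwise. The measure
$$G=(1-\theta)^2H_z+H[p]$$
has zero mass, support in $[-1,1]$ and norm at most $3t^2$.

Let $m$ be the image of $G^-/(2t\tau)$ under $s\mapsto se_1$, plus the image of $G^+/(2t\tau)$ under $s\mapsto se_2$. Give $m$ to every group. The row sums of $\Gamma$ yield
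$$H[p+m]=H[p]+2t\tau\,(\delta_{e_1}-\delta_{e_2})\odot m=H[p]-G=-(1-\theta)^2H_z .$$
The extra atoms at zero cancel because $G^+$ and $G^-$ have equal mass. The family $p+m$ has mass at most $t+3t/(2\tau)\le\theta$. Adding $(1-\theta)P$ and putting the unused mass at the origin gives $H=0$. ∎

### A.3 Theorem 4.1

(a) If $\varepsilon=\tau=0$, Eq. (2) shows that all $P_i$ have the same moments. They have bounded support, so they coincide. Conversely, a fair representation has $\Delta=0$. The infimum is thus at least $\mathcal L_{\rm node}$, and Lemma 5.1 gives equality.

(b) The infimum is at least $\mathcal L_{\rm pair}$ by definition. For small $\eta$, Lemmas 5.1 and 5.4 give an exactly fair embedding of loss at most $\mathcal L_{\rm pair}+\eta+6\sqrt\eta/\tau$. Let $\eta\to0$. ∎

### A.4 Theorem 4.2

We have
$$2\tau=\sum_i\pi_i|\pi_i-\rho|/\rho\ge(\max_i\pi_i-\min_i\pi_i)/(2K).$$
Thus replacing $\pi$ by balanced weights changes $\mathcal L$, $\Delta$ and $\|H\|$ by at most $C_Ke^{-\ell}$, uniformly over scores. Fairness of a representation does not depend on $\pi$. As $\ell\ge C$, we may pass between the two weightings at arbitrarily small cost. Below, $\eta$ is small in terms of $\gamma$ and the graph.

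**Upper bounds.** Lemma 5.1 handles the first regime. For the others we follow Algorithm 1.

In the third regime, let $y=0$ and let $u$ be the second embedding of Lemma 5.1, constructed for balanced weights.

In the second regime, take a one-sided score $g=f(x,r')+f(x',r)$ with $\|H_g\|\le\eta$ and loss at most $\mathcal L_{\rm side}+\eta$ at balanced weights. Append a fresh uniform label to $r$, so that $\Pr(r=r')\le\eta$. Let $e_r$ be orthonormal vectors indexed by the values of $r$, and let $\xi$ be fresh and uniform on $[0,1]$. Set
$$y=(\sqrt n\,e_r,\ \sqrt\eta\,\xi),\qquad u=(f(x,\cdot)/\sqrt n,\ 0).$$
Then $y$ is a fair representation, and the score of $y+u$ is
$$g+\eta\xi\xi'+\langle u,u'\rangle+n\mathbf 1_{r=r'} .$$
Adding the independent noise $\eta\xi\xi'$ does not increase $\|H\|$. This noise has a density and is independent of $(g,\langle u,u'\rangle,S,S')$, and $\langle u,u'\rangle=O(1/n)$ uniformly. By continuity of translation in $L^1$, the third term changes $\|H\|$ by $o(1)$ as $n\to\infty$. The last term is nonzero with probability at most $\eta$ for every pair of groups.

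In both regimes, for large $n$, we now have $\|H\|\le C_K\eta$ and loss at most the benchmark plus $C_K\eta$. The dimension does not depend on $n$. Lemma 5.2 preserves these properties and matches moments up to degree $n$. The resulting norm is $O(\sqrt n)$ in the second regime and $O(n)$ in the third, with constants depending only on $\eta$ and the graph.

Take $n=\lceil C''\ell\rceil$ and apply Lemma 5.3. If $C''$ is large enough in terms of $\eta$ and the graph,
$$\|H\|\le C_K\,\eta\,(\varepsilon+\tau)^2 .$$
If $\tau\le\varepsilon$, Eq. (1) gives $\Delta\le\varepsilon$ for small $\eta$. If $\tau>\varepsilon$, Lemma 5.4 gives $\Delta=0$ with $\theta\le C_K\sqrt\eta$. The excess loss is at most $C_K\sqrt\eta\le\gamma$, and at most ten coordinates have been added. This proves the upper bounds.

For the lower bounds, let $\|z\|_2\le Q$ and $\Delta(z)\le\varepsilon$, with $Q\ge1$. Eq. (2) gives
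$$\big\|\mathbb E[(z/Q)^{\otimes j}\mid S=i]-\mathbb E[(z/Q)^{\otimes j}]\big\|_2\le2\sqrt K\,e^{-\ell/2}\quad\text{for all }i,j.\tag{8}$$

**Lower bound, first regime.** View $F=\sigma(\langle z,z'\rangle)$ and $A$ as integral operators on square-integrable functions of $x$. Both have Hilbert–Schmidt norm at most 1. Since $A$ has rank at most $N$, its trace norm is at most $\sqrt N$.

Let $(\lambda_a,\varphi_a)_{a\le m}$ be the orthonormal eigenpairs of $F$ with $|\lambda_a|>\eta$, so $m\le\eta^{-2}$. Put
$$\psi_a(x)=\mathbb E[\sigma(\langle z,z'\rangle)\varphi_a(x')\mid x]\in[-1,1],\qquad F_\eta=\sum_a\lambda_a^{-1}\psi_a(x)\psi_a(x').$$
Then $F_\eta$ is the spectral truncation of $F$, so
$$\mathbb E(A-F_\eta)^2\le\mathcal L(z)+2\,\mathbb E[A(F-F_\eta)]\le\mathcal L(z)+2\eta\sqrt N.\tag{9}$$

We show that $\psi=(\psi_a)$ is close to a fair representation. For $0<\theta\le1$, Jackson's theorem gives a polynomial $p$ of degree $D=O(Q^2/\theta)$ within $\theta$ of $s\mapsto\sigma(Q^2s)$ on $[-1,1]$. Since $|p|\le2$ there, its Chebyshev expansion shows that its coefficients have absolute sum $e^{O(D)}$. Replacing $\sigma(\langle z,z'\rangle)$ by $p(\langle z,z'\rangle/Q^2)$ changes each $\psi_a$ by at most $\theta$.

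A product of at most $J$ of the resulting functions has the form $\sum_j\langle T_j,(z/Q)^{\otimes j}\rangle$ with $\sum_j\|T_j\|_2\le e^{O(DJ)}$. By Eq. (8), each mixed moment of $\psi$ of order at most $J$ differs between a group and the population by at most
$$J2^{J+1}\theta+2\sqrt K\exp\big(O(JQ^2/\theta)-\ell/2\big).\tag{10}$$

By compactness and the Weierstrass theorem, two laws on $[-1,1]^m$ are as close as desired in $W_1$ once sufficiently many of their moments are sufficiently close. Choose $J$ large, then $\theta$ small, then $c$ small. The condition $1\le Q\le c\sqrt\ell$ then makes Eq. (10) as small as required. None of these choices depends on $d$.

In each group, couple $\psi$ optimally to a vector $\hat\psi$ having the population law of $\psi$. Then $\hat\psi$ is a fair representation. The formula for $F_\eta$ is Lipschitz in $(\psi,\psi')$, with a constant depending only on $\eta$. Substitute $\hat\psi$, clip to $[\eta,1-\eta]$ and take logits. With Eq. (9), this gives
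$$\mathcal L_{\rm node}\le\mathcal L(z)+O(\eta\sqrt N)\le\mathcal L(z)+\gamma .$$

**Lower bound, second regime.** We first claim that
$$W_1(P_i,\bar P)\le C_{d,K}\,Q/\ell.\tag{11}$$
Rescale so that $Q=1$. Expanding the exponential and using Eq. (8), the characteristic functions of $P_i$ and $\bar P$ differ at $t\in\mathbb R^d$ by at most $2\sqrt Ke^{\|t\|_2-\ell/2}$.

Let $q$ be 1-Lipschitz on the unit ball with $q(0)=0$. Extend it to a 1-Lipschitz function supported in the ball of radius 2. Fix a Schwartz probability density whose Fourier transform is supported in the unit ball, and let $\kappa$ be its rescaling to frequency radius $\ell/4$. Then $\|q-q*\kappa\|_\infty=O_d(1/\ell)$. Fourier inversion gives
$$\Big|\int q*\kappa\ d(P_i-\bar P)\Big|=O_d\big(\sqrt K\,\ell^de^{-\ell/4}\big).$$
Kantorovich duality now yields Eq. (11).

Couple each $P_i$ optimally to $\bar P$ and quantize finely. This gives a finite-valued fair representation $\hat z$ with
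$$\mathbb E[\|z-\hat z\|_2\mid S=i]\le\beta:=2C_{d,K}\,c_d\quad\text{for all }i,$$
since $Q\le c_d\ell$. The score
$$g_1=\langle z-\hat z/2,\hat z'\rangle+\langle z'-\hat z'/2,\hat z\rangle=\langle z,z'\rangle-\langle z-\hat z,z'-\hat z'\rangle$$
is one-sided. For every pair of groups, its mean absolute distance from $\langle z,z'\rangle$ is at most $\beta^2$. The distribution function $\Phi$ of $H_{g_1}$ therefore satisfies
$$\int|\Phi|=W_1\big(\operatorname{law}(g_1\mid S=S'),\operatorname{law}(g_1)\big)\le2Q^2\varepsilon+2\beta^2\le2c_d^2+2\beta^2,$$
where we used $\ell^2e^{-\ell}\le1$.

Let $g_2=g_1+\eta(\xi+\xi')$, with $\xi$ fresh and uniform on $[0,1]$. This score is still one-sided. The noise has a triangular density $\varphi$ with $\int|\varphi'|=2/\eta$. For small $c_d$,
$$\|H_{g_2}\|=\int|\Phi*\varphi'|\le4(c_d^2+\beta^2)/\eta\le\eta,\qquad\mathcal L(g_2)\le\mathcal L(z)+2\eta .$$
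For small $\eta$, the definition of $\mathcal L_{\rm side}$ gives $\mathcal L(z)\ge\mathcal L_{\rm side}-\gamma$.

**Lower bound, third regime.** This follows from Proposition 3.1, since $\varepsilon\le e^{-\ell}$. ∎

### A.5 Theorem 4.3

(a) Let $Y=z+sZ$, with $Z$ standard Gaussian in $\mathbb R^d$ and $s^2=2Q^2/\ell$. Let $q_i$ and $\bar q$ be the densities of $Y$ in group $i$ and in the population, relative to $\nu=\mathcal N(0,s^2I)$. The relative densities of $\mathcal N(z,s^2I)$ and $\mathcal N(z',s^2I)$ have inner product $\exp(\langle z,z'\rangle/s^2)$ in $L^2(\nu)$. Expanding this exponential and using Eq. (2),
$$\sum_i\pi_i\|q_i-\bar q\|_{L^2(\nu)}^2\le2e^{-\ell}e^{Q^2/s^2}=2e^{-\ell/2}.$$
Maximal coupling in each group gives a fair representation $\tilde Y$ with $\Pr(\tilde Y\ne Y)\le e^{-\ell/4}/\sqrt2$.

Put $m(y)=\mathbb E[z\mid Y=y]$ and $\hat z=m(\tilde Y)$, so $\|\hat z\|_2\le Q$. Conditional expectation minimizes squared error. Thus for every fixed $u$,
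$$\mathbb E\langle z-m(Y),u\rangle^2\le\mathbb E\langle z-Y,u\rangle^2=s^2\|u\|_2^2 .$$
By independence, replacing $z$ by $m(Y)$ and then $z'$ by $m(Y')$ changes the score by at most $2sQ\le3Q^2/\sqrt\ell$ in $L^2$. Replacing $Y,Y'$ by $\tilde Y,\tilde Y'$ costs at most $2^{5/4}Q^2e^{-\ell/8}\le3Q^2/\sqrt\ell$.

(b) Rescale so that $Q=1$. Give each group $M=\lceil e^{d/32}\rceil$ vertices, and draw their vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. With probability tending to one as $d\to\infty$, three properties hold.

1. *Distinct vertices are at distance at least 1.* By Hoeffding's inequality, this fails with probability at most $2M^2e^{-d/8}$.
2. *The second-moment matrix of group 1 is at least $I/(2d)$.* Its expected squared Frobenius distance from $I/d$ is at most $1/M$.
3. *$\|H_z\|\le e^{-d/40}$.* The scores of unordered pairs of distinct vertices are pairwise independent, with a common law on $d+1$ values. Self-pairs have mass $1/M$ in $P_i\odot P_i$. Variance bounds and Cauchy–Schwarz give $\mathbb E\|H_z\|=O(\sqrt d/M)$, and Markov's inequality applies.

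Fix such vectors with $d=\lceil C_0\ell\rceil$, where the absolute constant $C_0$ is large enough that $\|H_z\|\le(\varepsilon+\tau)^2/600$. If $\tau\le\varepsilon$, Eq. (1) gives $\Delta\le\varepsilon$. Otherwise, apply Lemma 5.4, which has $\theta\le1/4$ here.

Let $r$ be any fair representation. Draw its value, and then draw $x_1$ and $x_2$ from the two groups conditionally on that value. Each $x_i$ has the law of its group. For any target $F$ and an independent $x'$, both instances receive the same prediction, so
$$\mathbb E\big(F(x,x')-h(r,r')\big)^2\ge\pi_1\pi_2\,\mathbb E\big(F(x_1,x')-F(x_2,x')\big)^2.\tag{12}$$
Take $F=\langle z,z'\rangle$. Both $x_1$ and $x_2$ are unmodified with probability at least $1/2$. Independently, $x'$ is an unmodified member of group 1 with probability at least $3/16$. By properties 1 and 2, the right side of Eq. (12) is at least $(3/16)^2/(4d)$, which has order $1/\ell$. ∎

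### A.6 Proposition 6.1

The bracket in Eq. (5) is independent of $(s,s')$, and its law is symmetric about zero. Thus $g^*$ is dyadically fair and $\mathcal L_{\rm pair}=0$.

The score $g_0=ss'(c+c')/2$ is fair for the same reason. It equals $(sr'+s'r)/2$ for the fair representation $r=sc$, so it is one-sided. Since $|g^*-g_0|=1/10$ and $\sigma'\le1/4$, we get $\mathcal L_{\rm side}\le1/1600$.

For instances $x_+$ and $x_-$ from the two groups,
$$g_0(x_+,x')-g_0(x_-,x')=s'c'+s'(c_++c_-)/2 .$$
This has root mean square at least 1 over $x'$, so the corresponding difference of $g^*$ has root mean square at least $1/2$. Since $\sigma'\ge1/6$ on $[-5/4,5/4]$, Eq. (12) with target $A$ gives $\mathcal L_{\rm node}\ge1/576>\mathcal L_{\rm side}$.

Finally, let $g$ be any one-sided score. Draw $(x_+,x_-)$ with a common value of its fair representation, as in Eq. (12), and take an independent copy $(x'_+,x'_-)$. Then
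$$\sum_{s,s'}ss'\,g(x_s,x'_{s'})=0 .$$
There are 64 possible vertex pairs, so the two draws have the same underlying pair with probability at least $1/64$. On that event, the same alternating sum for $g^*$ equals $2(c_++c_-)+j/10$ with $j\in\{\pm2,\pm4\}$. Its absolute value is at least $1/5$.

One of the four scores therefore errs by at least $1/20$, and its predicted probability errs by at least $1/120$. The loss is the expected average of the four squared errors. Hence $\mathcal L_{\rm side}\ge(256\cdot120^2)^{-1}>0$. ∎
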